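# Distributed Online Convex Optimization with Private Action Sets and Near-Logarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much networked agents must communicate in distributed online convex optimization with nonseparable costs and constraints. In the belief-consensus model of Pan et al., all agents observe the cost and constraint functions, so the only thing an agent can hold privately is its action set. Published algorithms for this model nevertheless send $\Theta(T)$ messages in $T$ rounds. We show that $O(d\log(dT))$ short messages per link suffice for arbitrary private convex sets, where $d$ is the dimension of the joint action. On any fixed network and in any fixed dimension, our deterministic algorithm has $O(\sqrt T)$ regret and $O(\log T)$ cumulative constraint violation (CCV). If each agent controls at most $k$ coordinates and $T\ge d$, each link carries $O(dk\log T\cdot\log(d\log T))$ bits in total. Conversely, any algorithm whose regret or CCV is polynomially sublinear must send $\Omega(dk\log T)$ bits across every balanced cut of the network.

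## I. Introduction

In distributed online convex optimization (D-OCO), a team of agents acts repeatedly against costs that are revealed only afterwards. When costs and constraints are nonseparable, an agent cannot evaluate its own gradient without knowing what the others play. Lee, Nedić and Raginsky [2] and Pan et al. [1] therefore give each agent a *belief* about the joint action, which is exchanged with neighbors in every round. Pan et al. regard this traffic as the price of their $O(\sqrt T)$ guarantees. A follow-up [3] reduces it by a constant factor.

In [1], however, every agent observes the entire cost and constraint functions. If the action sets were also public, each agent could simulate a centralized algorithm and nobody would need to speak. The only step of their algorithm that agent $i$ alone can perform is the projection onto its own set $\mathcal X_i$. This suggests the following question.

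*If costs and constraints are public and only the action sets are private, how much communication does no-regret learning require?*

The obvious approaches all have polynomial cost.

- Describing a $k$-dimensional convex set in advance, to accuracy $T^{-1/2}$, takes $\Theta(T^{(k-1)/4})$ bits [4].
- Announcing each change of action takes $\Omega(\sqrt T)$ messages, because $O(\sqrt T)$ regret requires that many changes [7].
- Preserving the regret guarantee that projected gradient descent [18] has on every interval takes polynomially many bits (Proposition 1).

The difficulty is that changing costs can keep driving the agents to parts of the boundary that they have not yet discussed.

Our approach makes every conversation pay for itself in regret. The agents share a log-concave distribution and certify that a small ellipsoid around its mean respects all private sets. Inside the ellipsoid they learn without communicating. They speak again only when a private set cuts the ellipsoid, a constraint is violated, or the belief leaves the ellipsoid. Each of these events lowers a regret bound by a fixed amount. After lifting to a cone, there is a comparator against which regret cannot be very negative, so the number of events is small.

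**Contribution.** We determine the communication needed in this model up to a factor $\log(d\log T)$.

1. We give an algorithm, *Certified Common Belief* (CCB), that sends $O(d\log(dT))$ messages of $O(k\log(d\log T))$ bits over each link. With the Lipschitz constant and the radius normalized to one, its CCV is $O(\Delta d\log(dT))$ and its regret is $20\sqrt T+O(\Delta d\log(dT))$, where $\Delta$ is the network diameter (Theorems 1 and 2). It needs neither smoothness nor Slater's condition.
2. We prove that $\Omega(dk\log T)$ bits must cross every balanced cut, even for randomized algorithms with regret $T^{0.99}$ (Theorem 3). The bounds therefore match, up to the stated factor, on every fixed network and uniformly over paths and rings.

**Related Works.** Table I compares the dependence on $T$. For a single agent, Sinha and Vaze [5] obtain $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV, and [6] improves the CCV to $O(T^{1/3})$ in dimension two. Our focus is communication, and our CCV bound is a by-product.

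The bit complexity of *offline* convex optimization was introduced by Tsitsiklis and Luo [8]. The closest offline work is by Vempala, Wang and Woodruff [9], who round cutting planes in a local norm, and by Ghadiri et al. [10], whose communication scales with the sum of the squared block dimensions. Those papers solve one fixed problem. We obtain comparable communication for a whole adversarial sequence.

We borrow four further ingredients:

- the view of gradient descent as exponential weights with a Gaussian prior [11];
- cuts near the center of gravity [12];
- conic lifting [13], [15];
- increasing the learning rate to absorb bias [14], [15].

*Table I. Dependence on $T$ for a fixed network and fixed dimensions, $k\ge2$. Earlier bounds are listed as reported.*

| Refs | Regret | CCV | Communication per link |
|---|---|---|---|
| [2] | $O(\sqrt T)$ | no constraints | $\Theta(T)$ messages |
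| [1] | $O(\sqrt T)$ | $O(\sqrt T)$ | $\Theta(T)$ messages |
| [3] | $O(T^{2/3})$ | $O(T^{2/3})$, signed | $\Theta(T)$ expected messages |
| [4] followed by [5] | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | $O(T^{(k-1)/4})$ bits |
| Theorems 1 and 2 | $O(\sqrt T)$ | $O(\log T)$ | $O(\log T\log\log T)$ bits |
| Theorem 3 (lower bound) | $O(T^{1-c})$ | arbitrary | $\Omega(\log T)$ bits on some link |

## II. Problem Formulation

There are $N\ge2$ agents on a connected undirected graph of diameter $\Delta$. Agent $i$ has a nonempty compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$, with $d_i\le k$, which only it knows. Let $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_i d_i$. The graph, the dimensions and the horizon $T\ge2$ are public.

In round $t$, each agent may send a message to each neighbor and then plays $a_{i,t}\in\mathcal X_i$. Once the joint action $a_t$ is played, all agents observe a cost $f_t$ and constraints $g_{1,t},\dots,g_{m,t}$. Put
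$$g_t=\max_j g_{j,t},\qquad \mathcal X^\star=\{u\in\mathcal X: g_t(u)\le0\text{ for all }t\}.$$

**Definition 1 (Static Regret).** $\mathcal R(T)=\sum_t f_t(a_t)-\min_{u\in\mathcal X^\star}\sum_t f_t(u)$.

**Definition 2 (Cumulative Constraint Violation).** $\mathcal C(T)=\sum_t[g_t(a_t)]^+$, where $[s]^+=\max\{s,0\}$. This dominates the violation of each individual constraint.

**Definition 3 (Communication).** The *transcript* on a set of links records the contents and times of all messages on those links. An algorithm *uses at most $B$ bits* there if, for every fixed sequence of functions and every fixed outcome of all random coins, at most $2^B$ transcripts occur as the action sets vary.

Definition 3 charges for information hidden in the timing of messages. In our algorithm, the timing is determined by the public functions and earlier messages, so $B$ is bounded by the ordinary bit count. Local computation is unrestricted.

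## III. Distributed Online Learning with a Certified Common Belief

We describe the algorithm after rescaling so that $G=D=1$ in Assumption 1 below. The symbol $\nabla$ denotes the subgradient of least norm, and $\|h\|_\Sigma^2=h^\top\Sigma h$. The parameters are
$$\epsilon=\frac1{8dT^2},\qquad \Lambda=(d+1)\ln\frac1\epsilon,\qquad n=\lfloor32000\Lambda\rfloor+1,\qquad \bar\eta=\frac{\Lambda}{\sqrt T}.$$
Thus $n=O(d\log(dT))$. We have not optimized the constants. If $T<500\Lambda$, the agents stay silent and play arbitrarily, which already satisfies Theorems 1 and 2. In the description and the lemmas below, $T\ge500\Lambda$.

The algorithm works with lifted points $z=(y,w)\in\mathbb R^d\times\mathbb R$, where $z$ represents the joint action $y/w$. Agent $i$ privately holds the closed convex set
$$\mathcal K_i=\bigl\{z:\ \operatorname{dist}\bigl(z,\{(y,w):w\ge1/T,\ y_i\in w\mathcal X_i\}\bigr)\le\epsilon\bigr\}.$$
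Membership in $\mathcal K_i$ depends only on the $d_i+1$ coordinates $(y_i,w)$.

All agents hold the same learning rate $\eta$ and the same density $p$ on $\mathbb R^{d+1}$. Let $\mu$ and $\Sigma$ be the mean and covariance of $p$, and let
$$\mathcal E=\{z:\|z-\mu\|_{\Sigma^{-1}}\le1/10\}.$$
The density changes only through *updates*, which replace $p$ by
$$p[\theta,h](z)=\frac{p(z)\,e^{-\langle\theta,z-\mu\rangle-\varphi_h(z)}}{Z(\theta,h)},\qquad \varphi_h(z)=\Bigl[\langle h,z-\mu\rangle-\tfrac1{10}\Bigr]^+. \tag{1}$$
Here $Z(\theta,h)$ is the normalizer. The vector $\theta$ carries accumulated cost gradients, and $h$ is the normal of a soft cut.

Given the belief $b_t\in\mathbb R^d$, a gradient $v$ is lifted to $L_t(v)=(v,-\langle v,b_t\rangle)$.

---

**Algorithm 1. CCB: Certified Common Belief**

**Initialization:** $p=\mathcal N(0,I/\Lambda)$ and $\eta=\bar\eta/e$. Repeat the following until round $T$ ends.

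1. **Poll.** Agent $i$ *objects* if $\mathcal E\not\subseteq\mathcal K_i$. In that case it finds $h$, supported on its $d_i+1$ coordinates, such that
$$\|h\|_\Sigma=1,\qquad \langle h,z-\mu\rangle\le1/10\quad\text{for all }z\in\mathcal K_i. \tag{2}$$
It rounds $h$ to a point $\tilde h$ of a public net in these coordinates, with $\|\tilde h\|_\Sigma=1$ and $\|\tilde h-h\|_\Sigma\le1/(7n)$. All agents learn the vector $\tilde h$ of the lowest-numbered objector, or learn that nobody objects.

2. **Objection.** If someone objects, set $p\leftarrow p[0,\tilde h]$ and $\eta\leftarrow(1+1/n)\eta$, and return to Step 1.

3. **Silent epoch.** Otherwise set $\theta=0$. In each following round $t$:
   - Compute $z_t=(y_t,w_t)=\mu-4\Sigma\theta$ and the belief $b_t=y_t/w_t$.
   - Agent $i$ plays the projection of the $i$-th block of $b_t$ onto $\mathcal X_i$.
   - Set $v_t=\nabla f_t(b_t)$ and $\theta\leftarrow\theta+\eta L_t(v_t)$.
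   - If $g_t(b_t)>1/T$, let $h$ be $L_t(\nabla g_t(b_t))$ scaled so that $\|h\|_\Sigma=1$. Set $p\leftarrow p[\theta,h]$ and return to Step 1.
   - Otherwise, if $\|\theta\|_\Sigma>1/40$, set $p\leftarrow p[\theta,0]$ and return to Step 1.

---

A poll runs on a fixed breadth-first spanning tree and takes $2\Delta$ rounds. In the first $\Delta$ rounds, each agent passes to its parent the lowest-numbered objection in its subtree, or "none". In the next $\Delta$ rounds, the outcome travels down the tree. During a poll, agents play arbitrary points of their own sets and ignore the revealed functions.

The factor $4$ in Step 3 matters. Tilting $p$ by $\theta$ moves its mean by about $-\Sigma\theta$. The belief moves further than this, so it gains over exponential weights whenever $\theta$ becomes large. That gain pays for the next poll.

**Assumptions.** We use the following conditions.

**Assumption 1 (Regularity).** The functions $f_t,g_{j,t}:\mathbb R^d\to\mathbb R$ are convex and $G$-Lipschitz, and $\|x\|\le D$ on $\mathcal X$. The constants $G$ and $D$ are public.

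**Assumption 2 (Feasibility).** The set $\mathcal X^\star$ is nonempty.

**Remark 1 (Public Domain).** The functions need a public domain, since the domain would otherwise reveal the private sets. It is enough that they be convex and $G$-Lipschitz on the ball of radius $D$. All agents can then use the extension $x\mapsto\min_{\|x'\|\le D}\{f(x')+G\|x-x'\|\}$.

### A. Theoretical Analysis

Let $\mathcal Z$ be the set of points within distance $\epsilon$ of
$$\{\lambda(u,1):u\in\mathcal X^\star,\ 1/T\le\lambda\le1\}.$$
Then $\mathcal Z\subseteq\mathcal K_i$ for every $i$. Lemma 1 shows that beliefs are accurate and that unrounded cuts never penalize $\mathcal Z$. Lemma 2 shows that each cut removes a constant fraction of the mass. Lemma 3 combines the two into a drift inequality.

**Lemma 1 (Beliefs and Cuts).** An objecting agent can always satisfy (2). In every round of an epoch, $z_t\in\mathcal E$, $w_t>0$ and $\|a_t-b_t\|\le1/T$. Moreover, $\|L_t(v)\|^2\le5$ whenever $\|v\|\le1$. Every unrounded normal $h$ in Steps 1 and 3 is well defined and satisfies $\varphi_h=0$ on $\mathcal Z$.

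**Lemma 2 (Normalizer).** At all times $\Sigma\preceq I/\Lambda$. If $\|\theta\|_\Sigma\le1/7$ and $\|h\|_\Sigma=1$, then
$$\ln Z(\theta,0)\le\|\theta\|_\Sigma^2,\qquad \ln Z(\theta,h)\le\|\theta\|_\Sigma^2-\frac1{400}.$$

Fix $u\in\mathcal X^\star$ and $\lambda\in[1/T,1]$. Let $q$ be the uniform density on the cube with center $z^\star=\lambda(u,1)$ and side $2\epsilon/\sqrt{d+1}$. This cube lies in $\mathcal Z$. Define the potential
$$\Phi=\mathrm{KL}(q\|p)/\eta\ \ge0.$$

**Lemma 3 (One-Step Drift).** Initially $\Phi\le9\sqrt T$. Consider an update after which $\eta\le\bar\eta$. If it follows an objection, then $\Phi$ decreases by at least $\sqrt T/(1600\Lambda)$. If it ends an epoch $I$, then $\Phi$ changes by at most
$$-\lambda\sum_{t\in I}\langle v_t,b_t-u\rangle+\frac{10|I|}{\sqrt T}-\frac{\sqrt T}{1600\Lambda}.$$
For an epoch interrupted by the horizon, the same bound without the last term holds for the hypothetical update $p[\theta,0]$.

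We sum Lemma 3 twice. The choice $\lambda=1/T$ makes the regret term negligible and bounds the number of updates. The choice $\lambda=1$ bounds the regret.

**Theorem 1 (Communication and Constraint Violation).** Under Assumptions 1 and 2, Algorithm 1 holds at most $n$ polls. On each link it uses
$$O(nk\log n)=O\bigl(dk\log(dT)\cdot\log(d\log(dT))\bigr)$$
bits, and
$$\mathcal C(T)\le8GD\Delta n=O\bigl(GD\,\Delta d\log(dT)\bigr).$$

**Theorem 2 (Static Regret).** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathcal R(T)\le GD\bigl(20\sqrt T+4\Delta n\bigr).$$

The algorithm is deterministic, so both theorems hold against adaptive environments. The converse holds even against oblivious ones.

**Theorem 3 (Communication Lower Bound).** Let $d_i=k\ge2$ for all $i$, and let $T\ge k$. Split the agents into two groups, each with at least $P$ members. Suppose that an algorithm, possibly with shared randomness, has $\mathbb E\,\mathcal R(T)\le R$ on every instance, or has $\mathbb E\,\mathcal C(T)\le R$ on every instance, where $R>0$. If it uses at most $B$ bits on the links between the groups, then
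$$B\ \ge\ P\Bigl\lfloor\frac k2\Bigr\rfloor^2\log_2\frac{GDT}{32k\sqrt d\,R}.$$

For example, take $P=\lfloor N/2\rfloor$, $R=GDT^{1-c}$ with $c\in(0,1)$, and $T\ge(32k\sqrt d)^{2/c}$. Then $B=\Omega(c\,dk\log T)$. A path or ring has a balanced cut of at most two links, so Theorem 1 is optimal there up to a factor $O(\log(d\log T))$.

The last result identifies two features that any algorithm with so little communication must have.

**Proposition 1 (Two Polynomial Barriers).** Fix $N=2$ and $d_1=d_2=k\ge2$, with no constraints. Consider a deterministic algorithm with regret $O(GD\sqrt T)$.

(a) If its transcript does not depend on the costs, it needs $\Omega(T^{(k-1)/4})$ bits.

(b) If its regret is $O(GD\sqrt T)$ on every time interval, against the best action for that interval, it needs $\Omega(T^{(k-1)/(2k+2)})$ bits.

**Remark 2.** By (a), the agents must choose what to disclose after seeing the costs. Projected gradient descent with step size $D/(G\sqrt T)$ has the guarantee in (b). Hence no deterministic compression or event-triggering scheme that preserves this guarantee can reach logarithmic communication.

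## IV. Conclusion

When nonseparable costs and constraints are public and action sets are private, the optimal $\sqrt T$ regret rate needs only about $dk\log T$ bits per link over the whole horizon. Accepting any larger polynomially sublinear regret saves almost nothing across a balanced cut.

Three limitations remain. First, the upper and lower bounds differ by a factor $\log(d\log T)$. Second, the additive term $\Delta d\log(dT)$ dominates the regret on short horizons. Third, we assume exact log-concave moments and exact containment tests, and we make no claim about running time. The result also relies on the full-information feedback of [1]. It does not cover agents who observe only their own partial gradients.

## Appendix

We use three standard facts.

- **(F1)** Linear marginals of log-concave densities are log-concave. If a real random variable $Y$ has a log-concave density, mean $0$ and variance $1$, then its density is at most $1$, $\Pr(Y\ge0)\ge1/e$, and $\Pr(|Y|>s)\le e^{1-s}$ for $s\ge0$ [16, Section 5].
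- **(F2)** A density proportional to $e^{-\Lambda\|z\|^2/2-V(z)}$, with $V$ convex, has covariance at most $I/\Lambda$ [17].
- **(F3)** The Gibbs variational inequality: $\mathbb E_q\psi\le\mathrm{KL}(q\|p)+\ln\mathbb E_p e^{\psi}$.

In Appendices A–E we take $G=D=1$.

### A. Proof of Lemma 1

*Objections.* Suppose $z'\in\mathcal E\setminus\mathcal K_i$. Let $h$ be $z'$ minus its projection onto $\mathcal K_i$, scaled so that $\|h\|_\Sigma=1$. Since $\mathcal K_i$ restricts only $(y_i,w)$, the vector $h$ is supported on those coordinates. For $z\in\mathcal K_i$,
$$\langle h,z-\mu\rangle\le\langle h,z'-\mu\rangle\le\|h\|_\Sigma\|z'-\mu\|_{\Sigma^{-1}}\le1/10 .$$
This is (2), and it gives $\varphi_h=0$ on $\mathcal Z\subseteq\mathcal K_i$.

*Beliefs.* At the start of each round of an epoch, $\|\theta\|_\Sigma\le1/40$. Therefore $\|z_t-\mu\|_{\Sigma^{-1}}=4\|\theta\|_\Sigma\le1/10$, so $z_t\in\mathcal E$.

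Nobody objected, so $z_t\in\mathcal K_i$ for every $i$. Hence there are $w'\ge1/T$ and $x_i\in\mathcal X_i$ with $\|y_{t,i}-w'x_i\|\le\epsilon$ and $|w_t-w'|\le\epsilon$. It follows that $w_t\ge1/(2T)$ and $\|y_{t,i}-w_tx_i\|\le2\epsilon$. The $i$-th block of $b_t$ is thus within $4T\epsilon$ of $\mathcal X_i$, and
$$\|a_t-b_t\|\le4T\epsilon\sqrt N\le1/T .$$
In particular $\|b_t\|\le2$, which gives $\|L_t(v)\|^2\le5$ for $\|v\|\le1$.

*Constraint cuts.* By the definition of $L_t$,
$$\langle L_t(v),z_t\rangle=0,\qquad \langle L_t(v),\lambda(u,1)\rangle=-\lambda\langle v,b_t-u\rangle. \tag{3}$$
Suppose $g_t(b_t)>1/T$ and let $v=\nabla g_t(b_t)$. For $u\in\mathcal X^\star$, convexity gives $\langle v,b_t-u\rangle>1/T$. In particular $v\ne0$, so $h$ is well defined. By (3), every $z\in\mathcal Z$ satisfies
$$\langle L_t(v),z\rangle\le-T^{-2}+\sqrt5\,\epsilon\le0=\langle L_t(v),z_t\rangle .$$
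Therefore $\langle h,z-\mu\rangle\le\langle h,z_t-\mu\rangle\le1/10$. ∎

### B. Proof of Lemma 2

Each update adds a convex function to $-\ln p$. Hence $p$ stays log-concave, and (F2) gives $\Sigma\preceq I/\Lambda$.

For $Y$ as in (F1), integrating the tail bound gives $\mathbb E|Y|^j\le e\,j!$. So for $|s|\le1/7$,
$$\mathbb E e^{sY}\le1+\frac{s^2}2+\frac{e|s|^3}{1-|s|}\le1+s^2 .$$
Consequently,
$$\mathbb E_p\,e^{\langle\xi,z-\mu\rangle}\le e^{\|\xi\|_\Sigma^2}\qquad\text{whenever }\|\xi\|_\Sigma\le1/7. \tag{4}$$
Since $\varphi_0=0$, this proves the first bound.

For the second, let $s=\|\theta\|_\Sigma$, $W=e^{-\langle\theta,z-\mu\rangle}$ and $A=\{z:\langle h,z-\mu\rangle\ge1/5\}$. By (F1), $p(A)\ge1/e-1/5\ge1/6$. By the Cauchy–Schwarz inequality and (4),
$$\mathbb E_p[W\mathbf 1_A]\ge\frac{p(A)^2}{\mathbb E_p W^{-1}}\ge\frac{e^{-s^2}}{36}.$$
We have $\varphi_h\ge0$ everywhere and $\varphi_h\ge1/10$ on $A$. Thus
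$$Z(\theta,h)\le e^{s^2}-(1-e^{-1/10})\frac{e^{-s^2}}{36}\le e^{s^2}\Bigl(1-\frac1{400}\Bigr),$$
where the last step uses $(1-e^{-1/10})e^{-2/49}>0.09$. ∎

### C. Proof of Lemma 3

Write $K=\mathrm{KL}(q\|p)$, and let $K_+$ be its value after an update. By (1),
$$K_+-K=\langle\theta,z^\star-\mu\rangle+\mathbb E_q\varphi_h+\ln Z(\theta,h). \tag{5}$$

*Step 1 (Initial value).* We have $\mathbb E_q\|z\|^2\le2+\epsilon^2\le4$ and $\Lambda\ge\pi(d+1)/2$. Hence initially
$$K=(d+1)\ln\Bigl(\frac1\epsilon\sqrt{\frac{\pi(d+1)}{2\Lambda}}\Bigr)+\frac\Lambda2\,\mathbb E_q\|z\|^2\le3\Lambda .$$
So $\Phi\le3e\sqrt T\le9\sqrt T$.

*Step 2 (Objections).* By Lemma 1, $\langle h,z-\mu\rangle\le1/10$ on the support of $q$. On that support, therefore, $\varphi_{\tilde h}\le\psi/n$, where
$$\psi(z)=[\langle n(\tilde h-h),z-\mu\rangle]^+ .$$
Since $\|n(\tilde h-h)\|_\Sigma\le1/7$, inequality (4) gives $\mathbb E_p e^\psi\le1+e^{1/49}\le e$. By (F3), $\mathbb E_q\varphi_{\tilde h}\le(K+1)/n$. Now (5), Lemma 2 and $n\ge1600$ give
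$$K_+\le\Bigl(1+\frac1n\Bigr)K+\frac1n-\frac1{400}\le\Bigl(1+\frac1n\Bigr)K-\frac1{1600}.$$
Divide by the new learning rate $(1+1/n)\eta\le\bar\eta$. The potential decreases by at least $1/(1600\bar\eta)=\sqrt T/(1600\Lambda)$.

*Step 3 (Epochs).* During an epoch $I$, the quantities $\mu$, $\Sigma$ and $\eta$ are fixed. Put $\xi_t=\eta L_t(v_t)$. Let $\theta_t$ be the sum of the $\xi_s$ over the rounds of $I$ before $t$, and let $\theta=\sum_{t\in I}\xi_t$. By Lemmas 1 and 2,
$$\|\xi_t\|_\Sigma^2\le\frac{5\eta^2}\Lambda\le\frac{5\Lambda}T\le\frac1{100}.$$
Thus $\|\theta\|_\Sigma\le1/40+1/10\le1/7$, and Lemma 2 applies.

By (3), $\langle\xi_t,\mu-4\Sigma\theta_t\rangle=0$. Summing over $I$ gives
$$\langle\theta,\mu\rangle=4\sum_{t\in I}\langle\xi_t,\Sigma\theta_t\rangle=2\|\theta\|_\Sigma^2-2\sum_{t\in I}\|\xi_t\|_\Sigma^2 .$$
Also by (3), $\langle\theta,z^\star\rangle=-\eta\lambda\sum_{t\in I}\langle v_t,b_t-u\rangle$. By Lemma 1, $\mathbb E_q\varphi_h=0$. Substituting into (5) yields
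$$K_+-K\le-\eta\lambda\sum_{t\in I}\langle v_t,b_t-u\rangle+\frac{10\eta^2|I|}\Lambda-\Bigl(\|\theta\|_\Sigma^2+\frac{\mathbf 1\{h\ne0\}}{400}\Bigr).$$

A completed epoch has $h\ne0$ or $\|\theta\|_\Sigma>1/40$, so the last bracket is at least $1/1600$. For an interrupted epoch the bracket is nonnegative. Dividing by $\eta\le\bar\eta$ finishes the proof. ∎

### D. Proof of Theorem 1

Any single round adds at most $2$ to the regret against $u\in\mathcal X^\star$ and at most $2$ to the CCV, because $\|a_t-u\|\le2$. If $T<500\Lambda$, both totals are at most $2T\le n$, and Theorems 1 and 2 follow. Assume from now on that $T\ge500\Lambda$.

*Number of polls.* Consider an initial part of the run that ends at an update or at the horizon, and that contains $U\le n$ updates. Throughout it, $\eta\le(1+1/n)^n\bar\eta/e\le\bar\eta$. Let $\mathcal T$ be the set of its rounds that belong to epochs. Summing Lemma 3 and using $\Phi\ge0$ gives
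$$\lambda\sum_{t\in\mathcal T}\langle v_t,b_t-u\rangle+\frac{U\sqrt T}{1600\Lambda}\le19\sqrt T. \tag{6}$$
The run does not depend on $u$ or $\lambda$, so (6) holds for all $u\in\mathcal X^\star$ and all $\lambda\in[1/T,1]$.

Take $\lambda=1/T$. Since $\|b_t-u\|\le3$, the first term is at least $-3\ge-\sqrt T$. Hence $U\le32000\Lambda<n$. An $n$-th update therefore never occurs, and (6) applies to the whole run. Every poll except the first follows an update, so there are at most $n$ polls.

*Bits.* The unit sphere of a Euclidean space of dimension at most $k+1$ has a $1/(7n)$-net with at most $(21n)^{k+1}$ points. All agents construct the same nets from $\Sigma$. A message names an agent, or "none", and a net point. It can be given the fixed length
$$\lceil\log_2(N+1)\rceil+\lceil(k+1)\log_2(21n)\rceil=O(k\log n).$$
Each tree link carries two messages per poll, and the other links carry none. Every poll outcome crosses every tree link. The earlier outcomes and the public functions determine when the next poll starts, so the timing carries no further information.

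*Violation.* Polls occupy at most $2\Delta n$ rounds. Fewer than $n$ rounds of $\mathcal T$ have $g_t(b_t)>1/T$, since each causes an update. In the remaining rounds, Lemma 1 gives $g_t(a_t)\le2/T$. Therefore
$$\mathcal C(T)\le4\Delta n+2n+2\le8\Delta n. \qquad ∎$$

### E. Proof of Theorem 2

Let $u\in\mathcal X^\star$ be the best fixed action. For $t\in\mathcal T$, Lemma 1 and convexity give
$$f_t(a_t)-f_t(u)\le\frac1T+\langle v_t,b_t-u\rangle .$$
By (6) with $\lambda=1$, these rounds contribute at most $1+19\sqrt T\le20\sqrt T$. The polls contribute at most $4\Delta n$. ∎

### F. Proof of Theorem 3

By rescaling, we may take $G=\sqrt2$ and $D=\sqrt d$. Let $r=\lfloor k/2\rfloor$. If $k$ is odd, fix the last coordinate of every agent at zero.

*Step 1 (Instance).* Choose $P$ senders in one group, and pair each sender $i$ with its own receiver $i'$ in the other group. Sender $i$ has the set
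$$\mathcal X_i=\{(x,M_ix):x\in[-1,1]^r\},$$
where the entries of the $r\times r$ matrices $M_i$ are independent and uniform on $[-1/r,1/r]$. Note that $\|M_ix\|_\infty\le\|x\|_\infty$. Every other agent has the set $[-1,1]^{2r}$.

Independently, draw $s$ uniformly from $[-1,1]^r$. There are $r$ phases, each of $\lfloor T/r\rfloor\ge T/(2r)$ rounds. Throughout phase $j$, present the function
$$F_j(a)=\max_{i}\ \max\Bigl\{\|a_i-a_{i'}\|_\infty,\ \max_{l\le j}|(a_{i'})_l-s_l|\Bigr\},$$
where $i$ ranges over the senders. Present the zero function in any leftover rounds. For the regret claim, these functions are the costs and the constraints are zero. For the CCV claim, they are the constraints and the costs are zero.

Each $F_j$ is convex, nonnegative and $\sqrt2$-Lipschitz. All of them vanish when $a_i=a_{i'}=(s,M_is)$ for every sender $i$. Let $\phi_j$ be the average of $F_j(a_t)$ over phase $j$. In either case, the hypothesis gives
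$$\sum_j\mathbb E\phi_j\le2rR/T .$$

*Step 2 (Receivers learn linear equations).* Let $(x_{ij},y_{ij})$ be the average action of receiver $i'$ in phase $j$. Form $\tilde x_{ij}$ from $x_{ij}$ by replacing its first $j$ entries with $s_1,\dots,s_j$.

The sender's average action in that phase has the form $(x',M_ix')$. By convexity of $F_j$, each of
$$\|\tilde x_{ij}-x_{ij}\|_\infty,\qquad \|x_{ij}-x'\|_\infty,\qquad \|y_{ij}-M_ix'\|_\infty$$
is at most $\phi_j$. Hence $\|M_i\tilde x_{ij}-y_{ij}\|_\infty\le3\phi_j$.

Let $X_i$ and $Y_i$ be the matrices with columns $\tilde x_{ij}$ and $y_{ij}$. Write $\|\cdot\|_1$ for the sum of absolute entries, and put $\delta=6R/T$. Then
$$\mathbb E\|M_iX_i-Y_i\|_1\le r^2\delta. \tag{7}$$

*Step 3 (The equations are nondegenerate).* Let $D_j$ be the leading $j\times j$ minor of $X_i$, with $D_0=1$. Its $(j,j)$ entry is $s_j$. All its other entries are determined by the matrices, the coins and $s_1,\dots,s_{j-1}$, because $s_j$ first appears in phase $j$. Thus $D_j=s_jD_{j-1}+c_j$, with $s_j$ independent of $(D_{j-1},c_j)$.

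For every real $c$, we have $\mathbb E\ln|s_j+c|\ge\int_0^1\ln x\,dx=-1$. By induction, $D_j\ne0$ almost surely, and
$$\mathbb E\ln|\det X_i|\ge-r. \tag{8}$$

*Step 4 (Counting transcripts).* Fix $s$ and the coins. The action sets in the receivers' group are not random, so the transcript $\pi$ between the groups determines all $X_i$ and $Y_i$. For each possible $\pi$, define a function of $M=(M_i)_i$ by
$$\rho_\pi(M)=\prod_i\frac{|\det X_i|^r}{(2\delta)^{r^2}}\exp\Bigl(-\frac{\|M_iX_i-Y_i\|_1}\delta\Bigr).$$
The change of variables $M_i\mapsto M_iX_i-Y_i$ shows that $\int\rho_\pi\le1$.

The true density of $M$ equals $\rho_0=(r/2)^{Pr^2}$ on its support. Let $\Pi$ be the realized transcript. Since at most $2^B$ transcripts occur,
$$\mathbb E_M\frac{\rho_\Pi(M)}{\rho_0}\le\sum_\pi\int\rho_\pi\le2^B .$$
Average over $s$ and the coins, and apply Jensen's inequality with (7) and (8):
$$B\ln2\ \ge\ \mathbb E\ln\frac{\rho_\Pi(M)}{\rho_0}\ \ge\ Pr^2\bigl(-2-\ln(r\delta)\bigr)=Pr^2\ln\frac{T}{6e^2rR}.$$
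Finally, $GD=\sqrt{2d}$, $r\le k/2$ and $3\sqrt2\,e^2<32$. These give the stated bound. ∎

### G. Proof of Proposition 1

By the usual volume argument, for every integer $J\ge2$ there is a set $\mathcal V$ of $J$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1-\delta$. Here $\delta=c_kJ^{-2/(k-1)}\le1/2$, and $c_k>0$ depends only on $k$.

Let $\mathbb B$ be the unit ball. For $A\subseteq\mathcal V$ and $v\in\mathcal V$, define
$$\mathcal X_1=\operatorname{conv}\bigl((1-\delta)\mathbb B\cup A\bigr),\qquad \mathcal X_2=\mathbb B,\qquad F_v(a)=-\langle v,a_2\rangle+2\|a_1-a_2\|.$$
We may take $G=4$ and $D=\sqrt2$. Write the regret bound as $C\sqrt T$.

The value $\sigma_v=\max_{x\in\mathcal X_1}\langle v,x\rangle$ equals $1$ if $v\in A$ and $1-\delta$ otherwise. The minimum of $F_v$ over $\mathcal X$ is at most $-\sigma_v$.

Suppose $F_v$ is presented throughout an interval, and let $\bar a$ be the average action there. We have $\|\bar a_1-\bar a_2\|\ge[\langle v,\bar a_2\rangle-\sigma_v]^+$. By convexity, the average regret on the interval is at least
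$$\sigma_v-\langle v,\bar a_2\rangle+2[\langle v,\bar a_2\rangle-\sigma_v]^+=|\sigma_v-\langle v,\bar a_2\rangle| .$$
So if the average regret is below $\delta/2$, the actions of agent 2 reveal whether $v\in A$. These actions are determined by the costs and the transcript.

(a) Present a single $F_v$ in all rounds. The transcript is the same for every $v$, so it determines $A$ whenever $C/\sqrt T<\delta/2$. This condition allows $J=\Theta(T^{(k-1)/4})$. There are $2^J$ choices of $A$, so $B\ge J$.

(b) Present each $F_v$ in turn for $\lfloor T/J\rfloor$ rounds. The transcript determines $A$ whenever $2CJ/\sqrt T<\delta/2$. This condition allows $J=\Theta(T^{(k-1)/(2k+2)})$, and again $B\ge J$. ∎
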